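\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,dsfont,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bv}{\bm{v}}
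\newcommand{\bw}{\bm{w}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bW}{\bm{W}}
\newcommand{\Gh}{\widehat{\bm{G}}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cL}{\mathscr{L}}
\newcommand{\cP}{\mathscr{P}}
\newcommand{\cU}{\mathscr{U}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Sample complexity of zeroth-order stochastic optimization with discontinuous sample paths: reusing replications across iterations removes the price of jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Common random numbers lower the sample complexity of zeroth-order stochastic optimization from order $\epsilon^{-6}$ to order $\epsilon^{-4}$ when the sample paths are Lipschitz. When the paths jump, as they typically do in a simulation that branches on the decision variable, the best known order is $\epsilon^{-5}$. We show that the extra power of $\epsilon$ can be removed by keeping replications across iterations. Continuity is replaced by a first-moment bound on increments and a condition of Chentsov type: two adjacent increments along a line are seldom both large. Under these conditions a jump can be detected from a distance with logarithmically many oracle calls, so a pool of replications can be screened at nested scales as the iterate moves. The resulting method needs $\Ot(d^2\epsilon^{-4})$ calls almost surely as $\epsilon\downarrow0$, and $\Ot(d^3\epsilon^{-4})$ calls with high probability at every accuracy. The exponent $4$ is optimal. We also prove that, for every $\delta>0$ and in a dimension depending only on $\delta$, a method that evaluates each replication at most $K$ times needs order $2^{-K}\epsilon^{-5+\delta}$ calls. Without the Chentsov condition, order $\epsilon^{-5+\delta}$ calls are needed however replications are reused.
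\end{abstract}

\section{Introduction}\label{sec:intro}

We study the simulation optimization problem
\begin{equation}
\min_{\bx\in\R^d} f(\bx):=\E[F(\bx,\xi)],\label{eq:problem}
\end{equation}
where $f$ is smooth and bounded below, but the \emph{sample paths} $F(\cdot,\xi)$ may be discontinuous. There is a supply of independent \emph{replications} $\xi_1,\xi_2,\dots$ of $\xi$, which one may think of as seeds. An \emph{oracle call} names a point $\bx$ and an index $j$, and returns the number $F(\bx,\xi_j)$ and nothing else. The sample complexity is the number of calls spent in finding a point with $\|\nabla f(\bx)\|\le\epsilon$. Every call is counted, including calls on a replication that has been used before.

Shashaani, Cartis and Dzahini~\cite{partII} prove an almost sure bound $\Ot(d^2\epsilon^{-4})$ for the trust-region method ASTRO-DF when the sample paths are continuous and their increments over a distance $\Delta$ have standard deviation of order $\Delta$. Many simulations violate this hypothesis. A customer buys or does not, a deadline is met or missed, a policy takes one action or another, and the output jumps where the outcome changes. An increment over a distance $\Delta$ is then of order one with probability of order $\Delta$, so its variance is of order $\Delta$ and not $\Delta^2$. For this case Ha, Shashaani and Pasupathy~\cite{ha} obtain $\Ot(\epsilon^{-5})$. Both analyses draw new replications at every iteration, and~\cite[Section~3]{ha} leaves the analysis of common random numbers \emph{across} iterations open. We show that, for discontinuous sample paths, such reuse gains a full power of $\epsilon$.

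\paragraph{Two criteria for the regularity of a sample path}
Kolmogorov's criterion bounds moments of one increment and yields continuous paths. The hypothesis of~\cite{partII} is of this kind. Chentsov's criterion~\cite{chentsov}, \cite[Section~13]{billingsley} bounds moments of the product of two adjacent increments and allows jumps. We assume a condition of the second kind: for $\by$ on the segment $[\bx,\bz]$,
\begin{equation}
\E\bigl[\,|F(\by,\xi)-F(\bx,\xi)|\,|F(\bz,\xi)-F(\by,\xi)|\,\bigr]\le\nu^2\|\by-\bx\|\,\|\bz-\by\| .\label{eq:chentsov}
\end{equation}
It holds for Lipschitz paths, and for bounded simulations whose branching probabilities depend smoothly on $\bx$ (Proposition~\ref{prop:branching}). It fails for paths with many narrow spikes.

Condition~\eqref{eq:chentsov} does not improve the variance of a finite difference. With bounded jumps, a gradient estimate of accuracy $\epsilon$ still averages about $\epsilon^{-3}$ differences over a distance $\epsilon$. However, only about $\epsilon^{-2}$ of these differences contain a jump, and the others could be subsampled. The difficulty is to find the replications that jump near the iterate without calling all of them.

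We prove that under~\eqref{eq:chentsov} a jump anywhere in a ball of radius $r$ is, with few exceptions, revealed by a small number of random probes around the center. A fraction of order $r$ of the replications passes this test, and the list of those that pass stays valid for $r/\epsilon$ iterations. Lists at dyadic radii, each filtered from the one above, therefore cost about $\epsilon^{-2}$ calls per iteration and per radius. Over $\epsilon^{-2}$ iterations this gives $\Ot(\epsilon^{-4})$.

\subsection{Related work}\label{sec:related}

The variance of finite differences under common random numbers, with and without jumps, is classical~\cite{glassermanyao,lecuyerperron}. The orders $\epsilon^{-6}$, $\epsilon^{-5}$ and $\epsilon^{-4}$ for trust-region methods are from~\cite{ha}. Random subspaces and reuse within an iteration are treated in~\cite{partI,partII}, and the order $\epsilon^{-4}$ for smooth sample paths goes back to~\cite{ghadimilan}. Smoothed perturbation analysis~\cite{gongho,fuhu} and likelihood ratios~\cite{glynn} handle jumps, but they need access to the inside of the simulation. Sample-average methods~\cite{ngjordan,pasupathy} keep their replications across iterations, and evaluate the whole sample at every point visited.

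Several of our tools are old. We use inverse-probability weights~\cite{horvitz}, permanent random numbers for coordinating successive samples~\cite{brewer}, and the spherical gradient estimator of~\cite{flaxman}. Our lists resemble the neighbor lists of molecular dynamics~\cite{verlet}, and multilevel methods for failure probabilities also concentrate work on samples near a discontinuity~\cite{elfverson}. In those two settings the distance to the event is observed, whereas here it must be inferred from function values. The principle that near-monotonicity along lines makes a set resemble a half-space appears in~\cite{ckn}. Lemma~\ref{lem:visible} is in that spirit, with a different and elementary proof. From~\cite{partI,partII} we take the use of a uniform bound to justify reuse, and from~\cite{ha,partII} the Borel--Cantelli route to almost sure rates.

Lower bounds of order $\epsilon^{-4}$ are known in high dimension for first-order oracles~\cite{arjevani} and for zeroth-order oracles with unlimited reuse~\cite{xiayuan}. To be compared with an upper bound that is polynomial in $d$, our lower bound must hold in low dimension. Nested hard instances have recently been used for noiseless problems in fixed dimension~\cite{zhou,ou}, and to enlarge the initial gap in~\cite{xiayuan}. The landscape of Section~\ref{sec:lower} belongs to this family, and we build it in full. The new parts are its noise and the dependence on the number of calls per replication.

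\subsection{Contributions}\label{sec:contributions}

\emph{The order $\epsilon^{-4}$ without continuity.} Theorem~\ref{thm:as} gives $\Ot(d^2\epsilon^{-4})$ calls almost surely, with a deterministic constant. Theorem~\ref{thm:finite} gives $\Ot(d^3\epsilon^{-4})$ calls with high probability and no burn-in. No moment of the noise beyond the second is needed, and no model of the surfaces on which the paths jump. Corollary~\ref{cor:free} shows that the almost sure rate can be reached without knowing any problem constant.

\emph{Jumps are visible from a distance.} Lemma~\ref{lem:visible} turns condition~\eqref{eq:chentsov}, which concerns lines, into a test for a $d$-dimensional ball. The number of probes does not depend on $d$. This lemma is the main step of the upper bound.

\emph{Optimality, and the need for reuse.} Proposition~\ref{prop:one} shows that the rate is optimal in $\epsilon$ up to logarithms. Theorem~\ref{thm:lower} shows that a method making at most $K$ calls per replication needs order $\epsilon^{\delta}\max\{\epsilon^{-4},2^{-K}\epsilon^{-5}\}$ calls on the same class, even with bounded noise. Hence no choice of sampling rule gives the methods of~\cite{ha,partI,partII} an exponent below $5$ in all dimensions. The theorem also shows that~\eqref{eq:chentsov} cannot be dropped.

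\subsection{Relation to the analyses of ASTRO-DF}\label{sec:relation}

Table~\ref{tab:compare} compares the settings. Our method has a linear model, a radius and a criticality test. It has no ratio test, and its pool size is prescribed. What adapts to the data is the choice of the replications to call.

\begin{table}[h]\centering\small
\caption{Hypotheses and bounds. The last row is the almost sure sample complexity.}\label{tab:compare}
\begin{tabular}{llll}
\toprule
& \cite{ha}, case (B-0) & \cite{partII} & this paper\\
\midrule
sample paths & may jump & continuous & may jump\\
increment over distance $\Delta$ & variance $\mathcal O(\Delta)$ & Bernstein at scale $\Delta$ & absolute mean $\mathcal O(\Delta)$, and~\eqref{eq:chentsov}\\
a replication is kept for & one iteration & one iteration & up to $\mathcal O(\Delta^{-2})$ iterations\\
oracle calls & $\Ot(\epsilon^{-5})$ & $\Ot(d^2\epsilon^{-4})$ & $\Ot(d^2\epsilon^{-4})$\\
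\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}\label{sec:notation}

Vectors are bold and norms are Euclidean. We write $\wedge$ and $\vee$ for minimum and maximum, and $[y]_\tau:=(-\tau)\vee(y\wedge\tau)$ for truncation. The symbol $\Ot$ hides logarithmic factors. In Sections~\ref{sec:algorithm}--\ref{sec:complexity}, $C$ is an absolute constant that may change from line to line. The function $F$ is jointly measurable, and we omit $\xi$ when a single replication is in play.

\section{The algorithm}\label{sec:algorithm}

The method uses the constants $L$, $v_F$ and $\nu$ of Section~\ref{sec:assumptions}, and a confidence parameter $\alpha\in(0,1)$.

\subsection{One pool per epoch}\label{sec:pool}

Iterations are grouped into epochs. Epoch $k$ starts at a point $\bX_k$ with a radius $\Delta=\Delta_k$ and lasts at most $2^J$ iterations. Its parameters, whose index $k$ we usually suppress, are
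\begin{equation}
\begin{gathered}
J:=\min\{j\ge1:\ 2^jd\nu^2\Delta^2\ge v_F\},\qquad \sigma^2:=2^Jd\nu^2\Delta^2,\qquad \varsigma^2:=4100J\sigma^2,\qquad p:=500J,\\
\Lambda:=dJ\log\bigl(45\sqrt d\,2^J\bigr)+\log\frac{4(k+1)^2}{\alpha},\qquad n:=\Bigl\lceil\frac{196\,d\Lambda\varsigma^2}{L^2\Delta^4}\Bigr\rceil,\qquad \tau:=\varsigma\sqrt{n/\Lambda}.
\end{gathered}\label{eq:parameters}
\end{equation}
The minimality of $J$ gives
\begin{equation}
v_F\le\sigma^2\le2\,(v_F\vee d\nu^2\Delta^2).\label{eq:sigma}
\end{equation}

The epoch draws a \emph{pool} of $n$ new replications $\xi_1,\dots,\xi_n$. Replication $j$ receives a direction $\bU_j$ uniform on the unit sphere, probe vectors $\bW_{j,1},\dots,\bW_{j,p}$ that are standard Gaussian in $\R^d$, and a number $V_j$ uniform on $(0,1)$. All of these are independent, and they stay fixed during the epoch.

\subsection{Screening at nested scales}\label{sec:screening}

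For $\ell=0,\dots,J$ put $r_\ell:=2^\ell\Delta$. The \emph{spread} and the \emph{score} of replication $j$ at level $\ell$ and center $\bc$ are
\begin{equation}
S_{\ell,j}(\bc):=\max_{i\le p}F(\bc+r_\ell\bW_{j,i},\xi_j)-\min_{i\le p}F(\bc+r_\ell\bW_{j,i},\xi_j),\qquad
\pi_{\ell,j}(\bc):=1\wedge\frac{\nu\sqrt d\,r_\ell+S_{\ell,j}(\bc)}{\nu\sqrt d\,r_J}.\label{eq:score}
\end{equation}
Computing them takes $p$ calls. The method maintains centers $\bc_0,\dots,\bc_{J-1}$, with $\bc_0$ the current iterate, and nested lists
\begin{equation}
\cA_J:=\{1,\dots,n\},\qquad \cA_\ell:=\{j\in\cA_{\ell+1}:\ V_j\le\pi_{\ell,j}(\bc_\ell)\}.\label{eq:lists}
\end{equation}
The center and the list at level $\ell$ are renewed every $2^\ell$ iterations. With $\Pi_j:=\min_{\ell<J}\pi_{\ell,j}(\bc_\ell)$ we have $\cA_0=\{j:V_j\le\Pi_j\}$. The model gradient is
\begin{equation}
\Gh:=\frac{d}{n\Delta}\sum_{j=1}^n[Y_j]_\tau\,\bU_j,\qquad
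Y_j:=\frac{\ind\{V_j\le\Pi_j\}}{\Pi_j}\Bigl(F\bigl(\bc_0+\tfrac\Delta2\bU_j,\xi_j\bigr)-F\bigl(\bc_0-\tfrac\Delta2\bU_j,\xi_j\bigr)\Bigr).\label{eq:G}
\end{equation}
Only the members of $\cA_0$ contribute. Their scores are already known, so $\Gh$ costs $2|\cA_0|$ further calls.

\begin{algorithm}[htp]\small
\caption{Descent on a screened pool of replications}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\bX_0=\bx_0\in\R^d$; constants $L,v_F,\nu$; confidence $\alpha$; initial radius $\Delta_0=\nu/L$.
\FOR{$k=0,1,2,\dots$}
\STATE \textit{Pool:} set $\Delta=\Delta_k$, compute~\eqref{eq:parameters} and draw a new pool. Set $\bX=\bX_k$ and $\Delta_{k+1}=\Delta_k$.
\FOR{$t=0,\dots,2^J-1$}
\STATE \textit{Screen:} for $\ell=J-1,\dots,0$, if $2^\ell$ divides $t$, set $\bc_\ell=\bX$ and recompute $\cA_\ell$ by~\eqref{eq:lists}.
\STATE \textit{Model:} compute $\Gh$ by~\eqref{eq:G}.
\STATE \textit{Criticality test:} if $\|\Gh\|<4L\Delta$, set $\Delta_{k+1}=\Delta_k/2$ and leave the inner loop.
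\STATE \textit{Step:} round each coordinate of $-\Delta\Gh/\|\Gh\|$ toward zero to a multiple of $\Delta/(4\sqrt d)$, and add the result to $\bX$.
\ENDFOR
\STATE Set $\bX_{k+1}=\bX$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

An epoch is \emph{complete} if it takes all $2^J$ steps, and \emph{critical} otherwise. Steps have length at most $\Delta$. Hence, whenever $\Gh$ is computed,
\begin{equation}
\|\bc_0-\bc_\ell\|\le r_\ell-\Delta\qquad(0\le\ell<J).\label{eq:admissible}
\end{equation}
We call a tuple of centers \emph{admissible} if it satisfies~\eqref{eq:admissible}. The rounding keeps the iterates of an epoch on a lattice, which allows a union bound although the sample paths are not continuous.

\section{Assumptions}\label{sec:assumptions}

\begin{assumption}[smooth $f$]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz on $\R^d$ for some $L>0$, and $f^*:=\inf f>-\infty$.
\end{assumption}

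\begin{assumption}[finite variance]\label{as:variance}
For some $v_F>0$ and all $\bx$, $\mathrm{Var}\,F(\bx,\xi)\le v_F$.
\end{assumption}

\begin{assumption}[increments]\label{as:increments}
There is $\nu>0$ such that
\begin{enumerate}
\item[(a)] $\E|F(\by,\xi)-F(\bx,\xi)|\le\nu\|\by-\bx\|$ for all $\bx,\by$;
\item[(b)] inequality~\eqref{eq:chentsov} holds whenever $\by\in[\bx,\bz]$.
\end{enumerate}
\end{assumption}

These three assumptions are in force throughout Sections~\ref{sec:accuracy}--\ref{sec:complexity}.

\begin{remark}[comparison with the continuous case]\label{rem:compare}
Assumptions~\ref{as:smooth} and~\ref{as:variance} are those of~\cite{partII}. If $\E|F(\by)-F(\bx)|^2\le\nu^2\|\by-\bx\|^2$, both parts of Assumption~\ref{as:increments} follow from the Cauchy--Schwarz inequality. Every problem of~\cite{partII} with a Lipschitz objective is therefore covered. Part~(a) does force $\|\nabla f\|\le\nu$, and~\cite{partII} assumes a Lipschitz objective only for its finite-time bound.
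\end{remark}

\subsection{Simulations that branch}\label{sec:branching}

Consider a simulation that makes $m$ binary decisions. Let $\xi=(\xi',R_1,\dots,R_m)$ have independent components, with each $R_i$ uniform on $(0,1)$, and let
\[
I_i(\bx):=\ind\bigl\{R_i\le g_i\bigl(\bx;I_1(\bx),\dots,I_{i-1}(\bx),\xi'\bigr)\bigr\},\qquad F(\bx,\xi):=\Phi\bigl(\bx;I_1(\bx),\dots,I_m(\bx),\xi'\bigr).
\]
One changed decision may alter all later ones. Examples are a sequence of customers choosing at prices $\bx$, and a finite-horizon decision process under a smoothly parametrized randomized policy. The algorithm sees neither the $g_i$ nor the $I_i$.

\begin{proposition}[smooth branching probabilities]\label{prop:branching}
Suppose that, as functions of $\bx$ and uniformly in their other arguments, $\Phi$ is $\kappa_0$-Lipschitz with values in $[0,B]$, and each $g_i$ is $\kappa_1$-Lipschitz with a $\kappa_2$-Lipschitz gradient. Then Assumptions~\ref{as:variance} and~\ref{as:increments} hold with $v_F=B^2$ and $\nu=\kappa_0+B(m\kappa_1+\sqrt{2m\kappa_2})$.
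\end{proposition}

\begin{proof}
The variance bound is immediate. Let $\by\in[\bx,\bz]$, $l:=\|\bx-\by\|$ and $l':=\|\bz-\by\|$. Let $\bar g_i$ be $g_i$ with the earlier decisions frozen at their values for $\by$. Let $E_i$ be the event that $R_i$ lies between $\bar g_i(\by)$ and $\bar g_i(\bx)$, and define $E_i'$ in the same way with $\bz$ in place of $\bx$. If no $E_i$ occurs, the decisions at $\bx$ and $\by$ agree. Thus
\[
|F(\bx)-F(\by)|\le\kappa_0l+B\sum_i\ind_{E_i},\qquad |F(\bz)-F(\by)|\le\kappa_0l'+B\sum_i\ind_{E_i'}.
\]
Given $\xi',R_1,\dots,R_{i-1}$, the events $E_i$ and $E_i'$ have probabilities at most $\kappa_1l$ and $\kappa_1l'$. This proves~(a), and it gives $\P(E_i\cap E_j')\le\kappa_1^2ll'$ for $i\ne j$.

The event $E_i\cap E_i'$ has positive conditional probability only if $\bar g_i$ is not monotone on $[\bx,\bz]$. Its derivative along the segment then vanishes somewhere, so it is at most $\kappa_2(l+l')$ in absolute value on the whole segment. Hence $\P(E_i\cap E_i')\le\kappa_2(l+l')(l\wedge l')\le2\kappa_2ll'$. Multiplying the two displayed bounds and taking expectations gives $\bigl((\kappa_0+Bm\kappa_1)^2+2B^2m\kappa_2\bigr)ll'\le\nu^2ll'$.
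\end{proof}

\section{Estimation error on a reused pool}\label{sec:accuracy}

We first show that the spread detects large increments. We then bound the moments of $Y_j$ at fixed centers. Finally we make the bounds uniform over the centers, since the centers the algorithm visits depend on the pool.

\subsection{A jump is visible from a distance}\label{sec:visible}

\begin{lemma}[visibility]\label{lem:visible}
Let $0<\Delta\le r$, and let $\ba,\bb$ lie within distance $r$ of $\bc$, with $\|\ba-\bb\|\le\Delta$. Let $\bW_1,\dots,\bW_p$ be independent standard Gaussian vectors, independent of $\xi$, and put
\[
Z:=|F(\bb,\xi)-F(\ba,\xi)|,\qquad S:=\max_iF(\bc+r\bW_i,\xi)-\min_iF(\bc+r\bW_i,\xi).
\]
Then
\begin{equation}
\E\bigl[Z^2\,\ind\{S<Z/2\}\bigr]\le4000\,d\nu^2\Delta r+2e^{-p/500}\,\E[Z^2].\label{eq:visible}
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma$ be the standard Gaussian measure on $\R^d$. The density of the translate of $\gamma$ by $\be$, with respect to $\gamma$, has second moment $\exp(\|\be\|^2)$. So the Cauchy--Schwarz inequality gives, for every Borel set $A$,
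\begin{equation}
\gamma(A+\be)\ge\gamma(A)^2/e\qquad\text{whenever }\|\be\|\le1.\label{eq:shift}
\end{equation}
Define a function of $\xi$ by
\[
R:=\sum_{\bx\in\{\ba,\bb\}}\int|F(\bx+\Delta\bw)-F(\bx)|\,\Bigl(|F(\bx)-F(\bx-\Delta\bw)|+|F(\bx+r\bw)-F(\bx+\Delta\bw)|\Bigr)\,\gamma(d\bw).
\]
Each product involves two adjacent segments of one line. Assumption~\ref{as:increments}(b) therefore gives
\[
\E R\le2d\nu^2\bigl(\Delta^2+\Delta(r-\Delta)\bigr)=2d\nu^2\Delta r .
\]
The event $\{Z^2\le2000R\}$ thus contributes at most $4000\,d\nu^2\Delta r$ to the left side of~\eqref{eq:visible}.

Now fix $\xi$ with $Z^2>2000R$. It remains to show that $S<Z/2$ has conditional probability at most $2e^{-p/500}$. By symmetry we may assume $F(\bb)=F(\ba)+Z$. Consider the sets
\begin{align*}
A_1&:=\{\bw:F(\bb+\Delta\bw)\ge F(\bb)-Z/8\}, & A_2&:=\{\bw:F(\ba+\Delta\bw)\ge F(\bb)-Z/8\},\\
A_3&:=\{\bw:F(\ba+r\bw)\ge F(\bb)-Z/4\}, & A_4&:=\{\bw:F(\bc+r\bw)\ge F(\bb)-Z/4\}.
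\end{align*}
We bound their measures in turn.
\begin{enumerate}
\item If neither $\bw$ nor $-\bw$ is in $A_1$, both increments from $\bb$ to $\bb\pm\Delta\bw$ exceed $Z/8$ in absolute value. By Markov's inequality, $1-2\gamma(A_1)\le64R/Z^2$. Hence $\gamma(A_1)\ge0.484$.
\item Since $A_2=A_1+(\bb-\ba)/\Delta$, inequality~\eqref{eq:shift} gives $\gamma(A_2)\ge0.086$.
\item If $\bw\in A_2\setminus A_3$, then $F$ rises by at least $7Z/8$ from $\ba$ to $\ba+\Delta\bw$, and falls by at least $Z/8$ from there to $\ba+r\bw$. So $\gamma(A_2\setminus A_3)\le64R/(7Z^2)\le0.005$, and $\gamma(A_3)\ge0.08$.
\item Since $A_4=A_3+(\ba-\bc)/r$, inequality~\eqref{eq:shift} gives $\gamma(A_4)\ge1/500$.
\end{enumerate}
The same argument for $-F$, with $\ba$ and $\bb$ exchanged, shows that $A_4':=\{\bw:F(\bc+r\bw)\le F(\ba)+Z/4\}$ also has measure at least $1/500$. If one probe vector falls in $A_4$ and another in $A_4'$, then $S\ge Z/2$. This fails with probability at most $2(1-1/500)^p\le2e^{-p/500}$.
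\end{proof}

The first term of~\eqref{eq:visible} is proportional to $r$. The score~\eqref{eq:score} has a floor proportional to $r_\ell$ for this reason: the floor retains enough of the replications whose jumps the probes miss.

\subsection{Moments at fixed centers}\label{sec:moments}

\begin{lemma}[scores and weighted differences]\label{lem:moments}
Fix $\Delta$ and an admissible tuple of deterministic centers, and omit the index $j$. Then $\E[\pi_\ell(\bc_\ell)]\le(p+1)2^{\ell-J}$, and
\begin{equation}
\E[Y\mid\bU]=f\bigl(\bc_0+\tfrac\Delta2\bU\bigr)-f\bigl(\bc_0-\tfrac\Delta2\bU\bigr),\qquad \E[Y^2\mid\bU]\le\varsigma^2 .\label{eq:moments}
\end{equation}
\end{lemma}

\begin{proof}
Write $S_\ell:=S_\ell(\bc_\ell)$. We have $S_\ell\le\sum_{i\le p}|F(\bc_\ell+r_\ell\bW_i)-F(\bc_\ell)|$, so $\E S_\ell\le p\nu\sqrt d\,r_\ell$ by Assumption~\ref{as:increments}(a). This gives the bound on the score.

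From now on condition on $\bU$. Integrating over $V$ gives the identity in~\eqref{eq:moments}. It also gives $\E Y^2=\E[Z^2/\Pi]$, where $Z$ is the absolute increment of $F$ between the points $\bc_0\pm\frac\Delta2\bU$. By Assumptions~\ref{as:variance} and~\ref{as:increments}(a) and by~\eqref{eq:sigma},
\[
\E Z\le\nu\Delta,\qquad \E Z^2\le4v_F+\nu^2\Delta^2\le5\sigma^2 .
\]
Bounding the maximum $1/\Pi$ by a sum, and splitting according to whether $S_\ell\ge Z/2$, we obtain
\[
\frac{Z^2}{\Pi}\le Z^2+\sum_{\ell<J}\frac{\nu\sqrt d\,r_J\,Z^2}{\nu\sqrt d\,r_\ell+S_\ell}\le Z^2+\sum_{\ell<J}\Bigl(2\nu\sqrt d\,r_JZ+2^{J-\ell}Z^2\,\ind\{S_\ell<Z/2\}\Bigr).
\]
By~\eqref{eq:admissible}, the points $\bc_0\pm\frac\Delta2\bU$ lie within $r_\ell$ of $\bc_\ell$, so Lemma~\ref{lem:visible} applies at every level. As $p=500J$, the $\ell$th summand has expectation at most $2\sigma^2+4000\sigma^2+10(2/e)^J\sigma^2$. Hence $\E Y^2\le(5+4012J)\sigma^2\le\varsigma^2$.
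\end{proof}

\subsection{Uniform accuracy over an epoch, and the pathwise step}\label{sec:uniform}

We use Bernstein's inequality in the following form~\cite[Theorem~2.10]{blm}. If $\zeta_1,\dots,\zeta_n$ are independent and $\E|\zeta_j|^m\le\frac{m!}2vc^{m-2}$ for all integers $m\ge2$, then
\begin{equation}
\P\Bigl(\sum_{j}(\zeta_j-\E\zeta_j)\ge\sqrt{2nv\Lambda}+c\Lambda\Bigr)\le e^{-\Lambda}.\label{eq:bernstein}
\end{equation}

\begin{theorem}[accuracy and cost of an epoch]\label{thm:uniform}
Let $\cU_k$ be the event that $\|\Gh-\nabla f(\bX)\|\le L\Delta$ at every iteration of epoch $k$, and that the epoch makes at most $4(p+1)(Jp+1)n$ calls. Then
\[
\P(\cU_k^c)\le\frac{\alpha}{2(k+1)^2}.
\]
\end{theorem}

\begin{proof}
Condition on the earlier epochs. This fixes $\bX_k$ and $\Delta$ and leaves the law of the pool unchanged. Every center lies in the set $\cL$ of points of $\bX_k+\frac{\Delta}{4\sqrt d}\mathbb Z^d$ within distance $r_J$ of $\bX_k$, and $2\le|\cL|\le(9\sqrt d\,2^J)^d$. Whenever a level is renewed, so are all lower levels. Thus~\eqref{eq:lists} holds at every iteration, and $\Gh$ depends only on the pool and the current tuple of centers. It therefore suffices to treat each admissible tuple in $\cL^J$ as deterministic and take a union bound.

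\emph{Accuracy.} Fix such a tuple. By~\eqref{eq:moments} and the divergence theorem, $\bm g:=\frac d\Delta\E[Y\bU]$ is the average of $\nabla f$ over the ball of radius $\Delta/2$ around $\bc_0$. Hence $\|\bm g-\nabla f(\bc_0)\|\le L\Delta/2$.

Fix a unit vector $\bv$. A standard Gaussian vector is the product of its norm and an independent uniform direction. By Jensen's inequality, for $m\ge2$,
\[
d^{m/2}\,\E|\bv^\intercal\bU|^m\le\E|\bv^\intercal\bW|^m\le m!/2 .
\]
Together with~\eqref{eq:moments}, this shows that $\zeta_j:=[Y_j]_\tau\bv^\intercal\bU_j$ satisfies the hypothesis of~\eqref{eq:bernstein} with $v=\varsigma^2/d$ and $c=\tau/\sqrt d$. Since $|Y-[Y]_\tau|\le Y^2/\tau$, the truncation changes the mean by at most $\varsigma^2/(\tau\sqrt d)$. So, with probability at least $1-e^{-\Lambda}$,
\[
\bv^\intercal(\Gh-\bm g)\le\frac{\sqrt d}{\Delta}\Bigl(\varsigma\sqrt{\frac{2\Lambda}{n}}+\frac{\tau\Lambda}{n}+\frac{\varsigma^2}{\tau}\Bigr)=(2+\sqrt2)\,\frac\varsigma\Delta\sqrt{\frac{d\Lambda}n}\le\frac{L\Delta}4 .
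\]
If this holds for all $\bv$ in a $\frac12$-net of the sphere, which can be chosen with at most $5^d$ points, then $\|\Gh-\bm g\|\le L\Delta/2$.

\emph{Cost.} Put $\mu_\ell:=n(p+1)2^{\ell-J}$. Since $\Delta\le\nu/L$, the definitions~\eqref{eq:parameters} give $\mu_\ell\ge n2^{-J}\ge3\Lambda$. For fixed $\ell<J$ and $\bc\in\cL$, the number of $j$ with $V_j\le\pi_{\ell,j}(\bc)$ is binomial with mean at most $\mu_\ell$, by Lemma~\ref{lem:moments}. By Chernoff's bound it exceeds $2\mu_\ell$ with probability at most $e^{-\mu_\ell/3}\le e^{-\Lambda}$. Outside these $J|\cL|\le|\cL|^J$ events, $|\cA_\ell|\le2\mu_\ell$ at all times and for all $\ell\le J$. The number of calls is then at most
\[
\sum_{\ell<J}2^{J-\ell}\,p\cdot2\mu_{\ell+1}+2^J\cdot2\cdot2\mu_0=4(p+1)(Jp+1)n .
\]

The exceptional events have total probability at most $(5^d+1)|\cL|^Je^{-\Lambda}\le2(45\sqrt d\,2^J)^{dJ}e^{-\Lambda}$, which is the stated bound.
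\end{proof}

The union bound is over $J$ centers, although up to $2^J$ iterates have influenced the lists. This is the purpose of the permanent numbers $V_j$ and the fixed probe vectors: with them the estimate depends on the trajectory only through the current centers.

\begin{corollary}[the pathwise step]\label{cor:eventually}
With probability at least $1-\alpha$, all the events $\cU_k$ hold. Almost surely, all but finitely many hold.
\end{corollary}

\begin{proof}
We have $\sum_k\P(\cU_k^c)\le\alpha\pi^2/12<\alpha$. Apply the union bound and the first Borel--Cantelli lemma.
\end{proof}

\section{Convergence}\label{sec:conv}

\begin{lemma}[what an accurate epoch achieves]\label{lem:epoch}
On $\cU_k$ the following hold.
\begin{enumerate}
\item[(i)] Every step decreases $f$ by at least $L\Delta_k^2$. A complete epoch decreases $f$ by at least $L\sigma_k^2/(d\nu^2)\ge Lv_F/(d\nu^2)$.
\item[(ii)] If the epoch is critical, then $\|\nabla f(\bX_{k+1})\|\le5L\Delta_k$.
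\item[(iii)] The epoch makes at most $C\,dJ_k^4\Lambda_k\,\sigma_k^2/(L^2\Delta_k^4)$ calls.
\end{enumerate}
\end{lemma}

\begin{proof}
A step $\bs$ has $\|\bs\|\le\Delta$ and lies within $\Delta/4$ of $-\Delta\Gh/\|\Gh\|$. Hence $\Gh^\intercal\bs\le-\frac34\Delta\|\Gh\|\le-3L\Delta^2$, and
\[
f(\bX+\bs)-f(\bX)\le\Gh^\intercal\bs+L\Delta^2+\tfrac12L\Delta^2\le-L\Delta^2 .
\]
Summing over $2^J$ steps and using~\eqref{eq:sigma} gives~(i). Part~(ii) follows from the criticality test, and part~(iii) from the definition of $\cU_k$ and~\eqref{eq:parameters}.
\end{proof}

\begin{theorem}[strong consistency]\label{thm:consistency}
Almost surely there is a finite $K_0$ such that every epoch $k\ge K_0$ is critical and satisfies $\cU_k$. In particular, $\Delta_k\to0$ and $\|\nabla f(\bX_k)\|\to0$ almost surely.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:eventually}, $\cU_k$ holds from some epoch on. From then on $f$ does not increase, and each complete epoch lowers it by a fixed amount. Since $f$ is bounded below, only finitely many epochs are complete. Every later epoch halves the radius, and Lemma~\ref{lem:epoch}(ii) applies to it.
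\end{proof}

\section{Complexity}\label{sec:complexity}

For $0<\epsilon\le\nu$, let $T_\epsilon$ be the first critical epoch with $5L\Delta_k\le\epsilon$. Let $\widehat\bX_\epsilon:=\bX_{T_\epsilon+1}$ be the output, and let $W_\epsilon$ be the number of calls in epochs $0,\dots,T_\epsilon$. This stopping rule is observable. The radius starts at $\nu/L$ and changes only by being halved after a critical epoch, so
\begin{equation}
\Delta_k>\epsilon/(10L)\qquad\text{for all }k\le T_\epsilon.\label{eq:radius}
\end{equation}

\subsection{Almost sure sample complexity}\label{sec:as}

\begin{theorem}[sample complexity]\label{thm:as}
Under Assumptions~\ref{as:smooth}--\ref{as:increments}, almost surely $\|\nabla f(\widehat\bX_\epsilon)\|\le\epsilon$ for all sufficiently small $\epsilon$, and
\[
\limsup_{\epsilon\downarrow0}\ \frac{W_\epsilon}{\epsilon^{-4}\log^6(1/\epsilon)}\ \le\ C\,d^2L^2v_F .
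\]
\end{theorem}

\begin{proof}
Fix a run for which the conclusion of Theorem~\ref{thm:consistency} holds. By~\eqref{eq:sigma} we may enlarge $K_0$ so that $\sigma_k^2\le2v_F$ for $k\ge K_0$. For small $\epsilon$ we have $T_\epsilon\ge K_0$, and Lemma~\ref{lem:epoch}(ii) gives the first claim.

The epochs before $K_0$ make a finite number of calls that does not depend on $\epsilon$. From $K_0$ on the radius halves in every epoch. By~\eqref{eq:radius}, for small $\epsilon$ and all $k\le T_\epsilon$, both $k$ and $J_k$ are at most $C\log(1/\epsilon)$, and $\Lambda_k\le Cd\log^2(1/\epsilon)$. Moreover, $\sum_{k=K_0}^{T_\epsilon}\Delta_k^{-4}\le2(10L/\epsilon)^4$. Summing Lemma~\ref{lem:epoch}(iii) completes the proof.
\end{proof}

As in~\cite{partII}, a slowly growing inflation can replace knowledge of the constants.

\begin{corollary}[no knowledge of the constants]\label{cor:free}
Run Algorithm~\ref{alg:main} from $\Delta_0=1$, with each of $L$, $v_F$ and $\nu$ replaced by $\lambda_k:=\log(k+3)$ in epoch $k$ and in the stopping rule. Almost surely, for all sufficiently small $\epsilon$,
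\[
\|\nabla f(\widehat\bX_\epsilon)\|\le\epsilon\qquad\text{and}\qquad W_\epsilon\le Cd^2\epsilon^{-4}\log^6(1/\epsilon)\,\bigl(\log\log(1/\epsilon)\bigr)^3 .
\]
\end{corollary}

\begin{proof}
The assumptions remain true when their constants are increased, and $\Delta_k\le1=\lambda_k/\lambda_k$. So Theorem~\ref{thm:uniform} and Lemma~\ref{lem:epoch} apply to every epoch with $\lambda_k\ge L\vee v_F\vee\nu$. An accurate complete epoch now lowers $f$ by at least $1/d$. As before, all late epochs are therefore accurate and critical, and $T_\epsilon\le C\log(1/\epsilon)$ for small $\epsilon$. Repeat the preceding proof with $\sigma_k^2\le2\lambda_k$ and $\Delta_{T_\epsilon}>\epsilon/(10\lambda_{T_\epsilon})$. The factor $L^2v_F$ becomes $\lambda_{T_\epsilon}^3$.
\end{proof}

\subsection{A finite-time bound}\label{sec:finite}

\begin{theorem}[high-probability sample complexity]\label{thm:finite}
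Let Assumptions~\ref{as:smooth}--\ref{as:increments} hold and put $\delta_f:=f(\bx_0)-f^*$. With probability at least $1-\alpha$, simultaneously for all $\epsilon\in(0,\nu]$, we have $\|\nabla f(\widehat\bX_\epsilon)\|\le\epsilon$ and
\begin{equation}
W_\epsilon\le C\,\ell_\epsilon^6\Bigl(\frac{d^3\nu^2L\delta_f+d^2L^2v_F}{\epsilon^4}+\frac{d^3\nu^2}{\epsilon^2}\Bigr),\qquad
\ell_\epsilon:=\log\Bigl[\frac d\alpha\Bigl(2+\frac\nu\epsilon+\frac{L^2v_F}{\nu^2\epsilon^2}+\frac{\nu^2\delta_f}{Lv_F}\Bigr)\Bigr].\label{eq:finite}
\end{equation}
\end{theorem}

\begin{proof}
Work on the event that all $\cU_k$ hold. By Lemma~\ref{lem:epoch}(i), the sum of $\sigma_k^2$ over complete epochs is at most $d\nu^2\delta_f/L$. In particular there are at most $d\nu^2\delta_f/(Lv_F)$ complete epochs. There is one critical epoch for each radius, so by~\eqref{eq:radius} there are at most $\log_2(20\nu/\epsilon)$ critical epochs up to $T_\epsilon$. It follows that $J_k\le C\ell_\epsilon$ and $\Lambda_k\le Cd\ell_\epsilon^2$ for $k\le T_\epsilon$.

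Using~\eqref{eq:radius} for all epochs, and~\eqref{eq:sigma} with a geometric sum for the critical ones, we get
\[
\sum_{k\le T_\epsilon}\frac{\sigma_k^2}{L^2\Delta_k^4}\le C\Bigl(\frac{d\nu^2L\delta_f}{\epsilon^4}+\frac{L^2v_F}{\epsilon^4}+\frac{d\nu^2}{\epsilon^2}\Bigr).
\]
Parts~(ii) and~(iii) of Lemma~\ref{lem:epoch} now give the two claims.
\end{proof}

\section{Lower bounds: the limits of bounded and unbounded reuse}\label{sec:lower}

A \emph{$(Q,K)$-algorithm} is any randomized adaptive procedure that makes at most $Q$ calls in total, at most $K\le\infty$ of them on any one replication, and then outputs a point. It \emph{solves} a class of problems at accuracy $\epsilon$ if, on each problem in the class, its output satisfies $\|\nabla f\|\le\epsilon$ with probability at least $2/3$. We consider three classes:
\begin{itemize}
\item $\cP_d$, the problems on $\R^d$ that satisfy Assumptions~\ref{as:smooth}--\ref{as:increments} with $L=v_F=\nu=1$ and $f(\bm0)-f^*\le1$;
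\item $\cP_d^{\mathrm b}$, the problems in $\cP_d$ with bounded noise, $|F-f|\le1$;
\item $\cP_d'$, defined like $\cP_d^{\mathrm b}$ but without Assumption~\ref{as:increments}(b).
\end{itemize}
By Theorem~\ref{thm:finite}, Algorithm~\ref{alg:main}, stopped after $Q=\Ot(d^3\epsilon^{-4})$ calls, solves $\cP_d$.

\begin{theorem}[reuse and the Chentsov condition are both needed]\label{thm:lower}
For every $\delta>0$ there are a dimension $d$ and constants $c,\epsilon_0>0$ such that the following hold for all $\epsilon\le\epsilon_0$ and all $K\le\infty$.
\begin{enumerate}
\item[(i)] A $(Q,K)$-algorithm that solves $\cP_d^{\mathrm b}$ at accuracy $\epsilon$ has $Q\ge c\,\epsilon^{\delta}\max\{\epsilon^{-4},\,2^{-K}\epsilon^{-5}\}$.
\item[(ii)] A $(Q,K)$-algorithm that solves $\cP_d'$ at accuracy $\epsilon$ has $Q\ge c\,\epsilon^{-5+\delta}$.
\end{enumerate}
\end{theorem}

The algorithm of~\cite{partII} has $K\le2d+2$, so part~(i) gives it a worst case of order at least $\epsilon^{-5+\delta}$. More generally, the order $\epsilon^{-4}$ requires some replications to be called at least a constant times $\log(1/\epsilon)$ times. These are worst-case statements, with instances that depend on $\epsilon$. They are to be compared with Theorem~\ref{thm:finite}.

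Symbols other than those of the problem and its assumptions are local to this section. Fix three smooth functions on $\R$:
\begin{itemize}
\item $\phi$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
\item $\omega$ is even and convex, equal to $u^2/2$ on $[-2,2]$, with $\omega'$ and $\omega''$ bounded;
\item $\beta$ equals $u$ on $[-2,2]$, vanishes outside $(-10,10)$, and satisfies $|\beta|\le3$ and $|\beta'|\le1$.
\end{itemize}

\subsection{A first lower bound, in one dimension}\label{sec:one}

When rare large jumps are allowed, the exponent $4$ is forced with no loss of $\delta$.

\begin{proposition}[optimality up to logarithms]\label{prop:one}
There is $c>0$ such that, for every $d\ge1$ and all small $\epsilon$, a $(Q,\infty)$-algorithm that solves $\cP_d$ at accuracy $\epsilon$ has $Q\ge c\epsilon^{-4}$.
\end{proposition}

\begin{proof}
We use functions of the first coordinate $x$ only. Let $C$ be a large constant, $s:=2C\epsilon$ and $\theta\in\{\pm1\}$. Let $U$ be uniform on $[-10s,10s]$. Given $U$, let $\zeta=\pm1$ with probabilities $10s^2(1\pm\theta s\beta'(U/s))$, and let $\zeta=0$ otherwise. Put
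\[
F(x):=\frac{\omega(x)-s^{-1}\zeta\,\ind\{x\ge U\}}{C},\qquad\text{so that}\qquad f(x)=\frac{\omega(x)-\theta s^2\beta(x/s)}{C}.
\]
The term $s^{-1}\zeta\ind\{x\ge U\}$ has second moment at most $20$. Its mean absolute increment over an interval is at most the length of the interval, and it cannot change on both of two adjacent intervals. So the problem lies in $\cP_d$ when $C$ is large and $\epsilon$ is small.

On $\{\theta x\le0\}$ we have $|f'|\ge s/C>\epsilon$, so a successful output reveals $\theta$. The two laws of $(U,\zeta)$ have Kullback--Leibler divergence $\mathcal O(s^4)$, and the algorithm sees at most $Q$ replications. Pinsker's inequality gives $Qs^4\ge c'$ for a constant $c'>0$.
\end{proof}

\subsection{A landscape with many hidden keys}\label{sec:landscape}

We build a function on which a stationary point can be reached only after nearly $\epsilon^{-2}$ hidden keys have been found. The information about these keys is carried by the distribution of the jump locations.

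Fix an integer $m\ge2$ with $13/(2^{m-1}+2)\le\delta$. The symbol $\lesssim$ hides constants that depend only on $m$. For a large integer $M$ put
\begin{equation}
s_j:=M^{2^j+2},\qquad T_j:=s_j/s_{j-1},\qquad \varrho:=\sqrt{s_m},\qquad b:=8(2^{m-1}+1).\label{eq:scales}
\end{equation}
Then $s_{j-1}/M=\sqrt{s_j}$, $s_{m-1}=M\varrho$ and $M^b=\varrho^8$.

\paragraph{Keys and registers.} A \emph{key} is a vector $\bth\in\{1/M,2/M,\dots,1\}^b$. A \emph{register} of scale $s$ is a variable $\ba\in\R^b$. On it we define a match indicator and a guide,
\[
o_{\bth}(\ba):=\prod_{l\le b}\phi\bigl(2-8M|a_l/s-\theta_l|\bigr),\qquad g_{\bth}(\ba):=s\sum_{l\le b}\bigl(3+\theta_l\beta(a_l/s)\bigr)\ge0 .
\]
The indicator equals $1$ when $\|\ba/s-\bth\|_\infty\le1/(8M)$. It vanishes outside the \emph{cell} $\{\|\ba/s-\bth\|_\infty<1/(2M)\}$. Distinct keys have disjoint cells.

\paragraph{Blocks and the tree.} A block of level $0$ is a register of scale $s_0$. A block of level $j\ge1$ consists of a real variable $t$, called its \emph{clock}, four sub-blocks of level $j-1$ numbered modulo $4$, and a register $\ba$ of scale $s_j$. The space $\R^d$ is one block of level $m$, so $d$ depends only on $\delta$.

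Take a tree whose root has level $m$, and in which each node of level $j\ge1$ has $T_j$ ordered children. Give each node an independent uniform key. The root uses the whole space, and the $i$th child of a node uses sub-block $i\bmod4$ of that node's block.

Each node gets two functions $h$ and $o$ on its block. The function $o$ is the match indicator of the node's key $\bth$ on the node's register. A leaf has $h=0$. For a node of level $j\ge1$, write $T:=T_j$ and $u:=t/s_{j-1}$. Let $I_1:=(-\infty,2)$, $I_T:=(T-1,\infty)$, and $I_i:=(i-1,i+1)$ for $1<i<T$. The functions
\[
\chi_1:=1-\phi(u-1),\qquad \chi_i:=\phi(u-i+1)-\phi(u-i)\quad(1<i<T),\qquad \chi_T:=\phi(u-T+1)
\]
sum to one, and $\chi_i$ vanishes outside $I_i$. Choose smooth functions $\tilde\chi_i(u)\in[0,1]$, with uniformly bounded first two derivatives, that equal $1$ on $I_i$ and vanish at distance $\frac12$ or more from $I_i$. The \emph{window} of child $i$ is $\{\mathrm{dist}(u,I_i)<1\}$. Children that share a sub-block have disjoint windows.

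Let $(h_i,o_i)$ be the functions of the children. Put $q_i:=\tilde\chi_i\phi(2o_i)$, $q_0:=1$, $q_{T+1}:=0$ and $\Gamma:=\sum_i\chi_i\phi(2o_i-1)$, and define
\begin{equation}
h:=\kappa_js_j\bigl[(3+\beta(t/s_j))(2\Gamma-1)+6\bigr]+\sum_{i=1}^T\tilde\chi_i\,\phi(q_{i-1}+q_i+q_{i+1})\,h_i+\chi_T\,\phi(2o_T-1)\,g_{\bth}(\ba).\label{eq:h}
\end{equation}
The constants $\kappa_j\lesssim1$ are chosen in Lemma~\ref{lem:stationary}. Note that $h\ge0$, and that $h$ is nondecreasing in every $h_i$ and every $o_i$. The objective will contain $-h$. The first term of~\eqref{eq:h} then drives the clock forward when the current children are matched, and backward otherwise. The second switches on a child when it or a neighbor is matched. The third discloses the node's own key once its last child is matched.

Finally, let $\Omega$ be the sum of $s\sum_l\omega(a_l/s)$ over all registers, each with its own scale $s$, and of $\frac34\kappa_js_j\omega(t/s_j)$ over all clocks, each with its own level $j$.

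\paragraph{Slots.} A leaf $v$ with address $(i_m,\dots,i_1)$ has the \emph{home} $H_v:=20\sum_{j=1}^{m-1}(i_j-1)s_{j-1}$ and the \emph{slot} $(H_v-10s_0,H_v+10s_0)$. Leaves below the same child of the root have disjoint slots. All slots lie in $\mathscr I:=[-10s_0,\,20s_{m-1}-10s_0]$.

For $1\le j<m$ and each residue $r$, choose a smooth nondecreasing staircase $\Theta_{j,r}:\R\to[0,20s_j]$ that equals $20(i-1)s_{j-1}$ whenever $t/s_{j-1}\in I_i$ and $i\equiv r\pmod4$. We can arrange that $|\Theta_{j,r}'|\lesssim1$ and $|\Theta_{j,r}''|\lesssim1/s_0$. Consider a level-$0$ register $\ba$ reached through the sub-blocks $r_m,\dots,r_1$, below the clocks $t_m,\dots,t_1$. Replace its coordinates by
\[
y_l:=a_l+\sum_{j=1}^{m-1}\Theta_{j,r_j}(t_j)\qquad(l\le b).
\]
Doing this for every level-$0$ register changes the \emph{block coordinates} into the \emph{ambient coordinates}, in which the problem is posed. The change does not involve the keys, and its Jacobian has norm $\lesssim1$.

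\paragraph{Noise.} A \emph{channel} $\mathsf c$ is a pair consisting of a child $i$ of the root and an ambient coordinate $y_{\mathsf c}=y_l$ of a level-$0$ register in that child's block. Write $\tilde\chi_{\mathsf c}$ for the root's function $\tilde\chi_i$, and call the channel \emph{active} where $\tilde\chi_{\mathsf c}\ne0$. At any point, each coordinate has at most one active channel. Put
\[
G_{\mathsf c}(y):=s_0\sum_v\theta_{v,l}\,\beta\bigl((y-H_v)/s_0\bigr),\qquad \eta:=\frac{|\mathscr I|}{s_m}=\frac{20M}\varrho,\qquad q:=\frac{20s_0}{|\mathscr I|}=\frac{M^2}\varrho,
\]
where $v$ runs over the leaves below child $i$ that use this register. Their slots are disjoint, so $|G_{\mathsf c}'|\le1$.

Let $P_0$ be the uniform distribution function on $\mathscr I$. For $M$ large we have $\eta\le\frac14$. Then $P_0-G_{\mathsf c}/s_m$ is a distribution function whose density is within a factor $1\pm\eta$ of the uniform density. A replication consists of independent \emph{thresholds} $U_{\mathsf c}$ with these laws. With $h$ the function of the root, define
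\begin{equation}
F_0:=\Omega-h+s_m\sum_{\mathsf c}\tilde\chi_{\mathsf c}\bigl(\ind\{y_{\mathsf c}\ge U_{\mathsf c}\}-P_0(y_{\mathsf c})\bigr),\qquad f_0:=\E F_0=\Omega-h-G,\label{eq:F0}
\end{equation}
where $G:=\sum_{\mathsf c}\tilde\chi_{\mathsf c}\,G_{\mathsf c}(y_{\mathsf c})$. The sample paths are Lipschitz except for upward jumps across hyperplanes orthogonal to the axes.

\begin{lemma}[regularity]\label{lem:regular}
There is $C_0\lesssim1$ such that, for every choice of keys, $F(\bx):=F_0(\varrho\bx)/(C_0\varrho^2)$ defines a problem in $\cP_d^{\mathrm b}$.
\end{lemma}

\begin{proof}
Work in ambient coordinates. Say that a function has \emph{width} $w$ if its derivatives of orders $0$, $1$ and $2$ are $\lesssim1$, $w^{-1}$ and $w^{-2}$. This property is preserved by products, by composition with $\phi$, and by sums with boundedly many nonzero terms near each point.

At a node of level $j$, the functions $o_i$, $\chi_i$, $\tilde\chi_i$, $\beta(t/s_j)$ and $g_{\bth}/s_j$ have width $s_{j-1}/M=\sqrt{s_j}$. For $j=1$ this uses the bounds on the staircases. By induction on~\eqref{eq:h}, $h/s_j$ has width $\sqrt{s_j}$. At the root, therefore, $0\le h\lesssim\varrho^2$, $\|\nabla h\|\lesssim\varrho$ and $\|\nabla^2h\|\lesssim1$.

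The first and second derivatives of $\Omega$ and $G$ are $\lesssim1$. Also $\Omega\ge0$, $\Omega(\bm0)\lesssim\varrho^2$, $|G|\lesssim s_0$ and $|F_0-f_0|\lesssim\varrho^2$. For large $C_0$ these bounds give $L\le1$, $f(\bm0)-f^*\le1$ and $|F-f|\le1$.

The functions $\tilde\chi_{\mathsf c}$ and $P_0$ have Lipschitz constants $\lesssim1/\varrho$. Hence
\[
C_0|F(\bx)-F(\by)|\lesssim\|\bx-\by\|+N(\bx,\by),
\]
where $N(\bx,\by)$ counts the channels active at $\varrho\by$ whose indicator in~\eqref{eq:F0} differs between $\varrho\bx$ and $\varrho\by$. The thresholds have densities at most $1/\varrho$, so $\E N(\bx,\by)\le d\|\bx-\by\|$.

Now let $\by\in[\bx,\bz]$. Each coordinate is monotone along the segment, so no threshold is counted in both $N(\bx,\by)$ and $N(\bz,\by)$. Distinct thresholds are independent, so $\E[N(\bx,\by)N(\bz,\by)]\le d^2\|\bx-\by\|\|\bz-\by\|$. Both parts of Assumption~\ref{as:increments} follow, with $\nu=1$ for large $C_0$.
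\end{proof}

\begin{lemma}[stationary points match the root]\label{lem:stationary}
The constants $\kappa_1,\dots,\kappa_m$ can be chosen, depending only on $m$, so that the following holds. At any point where all partial derivatives of $f_0$ in block coordinates are at most $1/(8M)$ in absolute value, the root has $o=1$.
\end{lemma}

\begin{proof}
Fix such a point. Call a node \emph{enabled} if at each of its ancestors, with $i$ the child that leads to the node, we have $u\in I_i$ and $\phi(q_{i-1}+q_i+q_{i+1})=1$. The root is enabled. For an enabled node with functions $(h_*,o_*)$, no other node on the same block contributes at this point, because the windows are disjoint. By the chain rule and the monotonicity of~\eqref{eq:h}, the gradient of the root's $h$ in the variables of that block is $\nabla h_*+\mu\nabla o_*$ for some $\mu\ge0$. We show by induction on the level that every enabled node has $o_*=1$.

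\emph{Leaves.} Let $v$ be an enabled leaf. Its register satisfies $y_l=a_l+H_v$. Write $w:=a_l/s_0$. The derivative of $\Omega-G$ in $a_l$ equals $w-\theta_l$ when $|w|\le2$. When $|w|>2$ it has the sign of $w$ and absolute value at least $1$, since $|\omega'(w)|\ge2$ and $|G_{\mathsf c}'|\le1$. The derivative of $-\mu o_*$ is zero or has the sign of $w-\theta_l$. Hence
\begin{equation}
|\partial f_0/\partial a_l|\ge|w-\theta_l|\wedge1 .\label{eq:sign}
\end{equation}
So $|w-\theta_l|\le1/(8M)$ for every $l$, and $o_*=1$.

\emph{Level $j\ge1$.} Call child $i$ \emph{current} if $u\in I_i$. There are one or two current children, and they are consecutive. In $\partial f_0/\partial t$, the contributions of $G$ and of the middle sum in~\eqref{eq:h} are bounded by a constant $c_j$ that depends only on $m$ and $\kappa_1,\dots,\kappa_{j-1}$. Indeed, the staircases have bounded slopes, the $h_i$ are $\lesssim s_{j-1}$, and their coefficients vary on the scale $s_{j-1}$ in $t$. Choose $\kappa_j:=4(c_j+1)$, and write $w:=t/s_j$.

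Suppose first that every current child has $o_i<\frac12$. Child $1$ is enabled whenever it is current, because $q_0=1$. By the induction hypothesis it is therefore not current, and so $w>0$. Moreover $\Gamma=\partial\Gamma/\partial t=0$, and the last term of~\eqref{eq:h} has zero derivative in $t$. Thus
\[
\partial f_0/\partial t\ge\kappa_j\bigl(\tfrac34\omega'(w)+\beta'(w)\bigr)-c_j\ge\kappa_j/2-c_j\ge1,
\]
a contradiction.

So some current child has $o_i\ge\frac12$, and hence $q_i=1$. All current children are then enabled, and they have $o_i=1$ by induction. Consequently $\Gamma=1$ and $\partial\Gamma/\partial t=0$. The last term of~\eqref{eq:h} is nondecreasing in $t$. If $w\le1$, then
\[
\partial f_0/\partial t\le\kappa_j\bigl(\tfrac34\omega'(w)-\beta'(w)\bigr)+c_j\le-\kappa_j/4+c_j=-1,
\]
again a contradiction. Therefore $u>T$, and the coefficient of $g_{\bth}$ in~\eqref{eq:h} is $1$. The argument for~\eqref{eq:sign} now applies to the node's register, with $g_{\bth}$ in place of $G$ and $s_j$ in place of $s_0$. It gives $o_*=1$.
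\end{proof}

\subsection{The keys cannot be skipped}\label{sec:skip}

Fix a $(Q,K)$-algorithm with $Q+1\le\varrho^5$, and run it on $F_0$ with random keys. We count the output as a last query point, and number the replications in order of first use.

A point \emph{hits} a node if the clock of each ancestor is in the window that leads to the node, and the node's register, in block coordinates, lies in the cell of its key. A point \emph{exposes} a non-leaf node $v$ if it hits the last child of $v$ and, unless $v$ is the root or a first child, also hits a sibling adjacent to $v$.

\begin{lemma}[many leaves must be hit]\label{lem:skip}
Outside an event of probability at most $1/\varrho$, a run that hits the root hits at least $\varrho^2/M^4$ leaves.
\end{lemma}

\begin{proof}
Fix a non-leaf node $v$, and modify the oracle by replacing the functions $o_{\bth}$ and $g_{\bth}$ of $v$ by zero. This changes no value at a point that neither hits nor exposes $v$. Indeed, if an ancestor's clock is outside the relevant window, then $v$ does not contribute. Otherwise $o_{\bth}=0$ at the point. In addition, either the last child is not hit, so that $g_{\bth}$ has coefficient zero in~\eqref{eq:h}, or $q_{i-1}=q_i=q_{i+1}=0$ at the parent, so that the whole function $h$ of $v$ has coefficient zero.

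The original and modified runs therefore choose the same points up to and including the first one that hits or exposes $v$. The modified run is independent of the key of $v$, and each point lies in at most one cell. So the probability that $v$ is hit without having been exposed strictly earlier is at most $(Q+1)M^{-b}\le\varrho^{-3}$. The tree has at most $2s_m/s_0\le\varrho^2$ nodes. Hence, outside an event of probability $1/\varrho$, every non-leaf node that is hit was exposed strictly before its first hit.

On this event, if a non-leaf node is hit, so is its last child. If the node has level at least $2$, all its children are hit. For suppose that child $i$ is never hit, and consider a child beyond $i$ whose first hit is earliest. No sibling adjacent to it was hit before, so it was not exposed before, a contradiction. Thus a run that hits the root hits all $s_m/s_1=\varrho^2/M^4$ nodes of level $1$, and the last leaf of each.
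\end{proof}

\subsection{What $K$ calls on a replication reveal}\label{sec:info}

Let the \emph{record} of a run consist of all keys, the algorithm's random seed, and, for every call, the bits $\ind\{y_{\mathsf c}\ge U_{\mathsf c}\}$ of the active channels. The record determines the run. For a leaf $v$, let $\P^v$ be the law obtained by deleting the terms of $v$ from the distributions of the thresholds, with $h$ left unchanged. Let $\KL_v$ be the Kullback--Leibler divergence of the law of the record under $\P$ from its law under $\P^v$.

\begin{lemma}[information per call]\label{lem:info}
$\sum_v\KL_v\le16\,dQ\,\eta^2\,(1\wedge2^Kq)$.
\end{lemma}

\begin{proof}
Index the thresholds of all replications by $e$. Given the keys, let $P_e$ and $P_e^v$ be the laws of threshold $e$ under $\P$ and $\P^v$. Given also the seed, the threshold values that produce a particular record form a product of intervals $\prod_eA_e$. Therefore
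\[
\KL_v=-\sum_e\E\log(1+z_{e,v}),\qquad z_{e,v}:=\frac{P^v_e(A_e)}{P_e(A_e)}-1 .
\]
Let $|A|$ be the length of $A$ divided by that of $\mathscr I$, so that $|A|/2\le P_e(A)\le2|A|$. The densities of $P_e$ and $P_e^v$ differ only if $v$ belongs to the channel of $e$, and then only on the slot of $v$. There the difference is at most $\eta/|\mathscr I|$ and has integral zero. Hence $z_{e,v}=0$ unless an endpoint of $A_e$ lies in that slot, which happens for at most two leaves $v$. In all cases $|z_{e,v}|\le2\eta\,(1\wedge q/|A_e|)\le\frac12$. It follows that
\begin{equation}
\sum_vz_{e,v}^2\le8\eta^2\,\bigl(1\wedge q/|A_e|\bigr).\label{eq:z}
\end{equation}

Now condition on the keys, the seed and all thresholds other than $e$. This determines whether threshold $e$ is ever consulted. If it is not, every $z_{e,v}$ is zero. If it is, the run is determined by at most $K$ bits concerning it, so the possible values of $A_e$ partition $\mathscr I$ into at most $2^K$ intervals. Summing over this partition shows that $z_{e,v}$ has conditional mean zero, and that $1/|A_e|$ has conditional mean at most $2^{K+1}$.

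Since $-\log(1+z)\le-z+z^2$ for $|z|\le\frac12$, inequality~\eqref{eq:z} shows that threshold $e$ contributes to $\sum_v\KL_v$ at most $16\eta^2(1\wedge2^Kq)$ times the probability that it is consulted. A run consults at most $dQ$ thresholds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M$ be the largest integer with $M\varrho\le c_1/\epsilon$, where $c_1\le1$ is a small constant depending only on $m$. Then $\varrho\gtrsim1/(M\epsilon)$ and $M^{13}\le\epsilon^{-\delta}$. If $\|\nabla f(\bx)\|\le\epsilon$ for the problem of Lemma~\ref{lem:regular}, then $\|\nabla f_0(\varrho\bx)\|\le C_0c_1/M$. The change of coordinates has a bounded Jacobian, so for small $c_1$ Lemma~\ref{lem:stationary} shows that a successful output hits the root. We may assume $Q+1\le\varrho^5$, since otherwise both claims already hold.

\emph{(i).} Under $\P^v$ the thresholds are independent of the key of $v$. Until $v$ is hit, the run agrees with the run in which the function $o$ of $v$ is replaced by zero. As in Lemma~\ref{lem:skip}, this gives $\P^v(v\text{ is hit})\le\varrho^{-3}$. The variational inequality $\E X\le\KL_v+\log\E^ve^X$, applied to the indicator of this event, yields
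\[
\P(v\text{ is hit})\le\KL_v+2\varrho^{-3}.
\]
Sum over the at most $\varrho^2$ leaves. By Lemma~\ref{lem:skip}, the expected number of leaves hit is at least $(\frac23-\frac1\varrho)\varrho^2/M^4$. For large $M$, therefore,
\begin{equation}
\sum_v\KL_v\ge\frac{\varrho^2}{2M^4}.\label{eq:need}
\end{equation}
Comparing with Lemma~\ref{lem:info}, and substituting $\eta=20M/\varrho$ and $q=M^2/\varrho$, gives
\[
Q\gtrsim\frac{\varrho^4}{M^6}\Bigl(1\vee\frac{2^{-K}\varrho}{M^2}\Bigr)\gtrsim M^{-13}\bigl(\epsilon^{-4}\vee2^{-K}\epsilon^{-5}\bigr).
\]

\emph{(ii).} Keep $f_0$, and replace the jumps by spikes:
\[
F_0:=\Omega-h-s_m\sum_{\mathsf c}\tilde\chi_{\mathsf c}\sum_v\zeta_{v,l}\,\beta\bigl((y_{\mathsf c}-H_v)/s_0\bigr),
\]
with the inner sum as in $G_{\mathsf c}$. The variables $\zeta_{v,l}$ are independent. They equal $\pm1$ with probabilities $\frac q2(1\pm\eta\theta_{v,l}/20)$, and are zero otherwise. Since $q\eta/20=s_0/s_m$, the mean is again $f_0$. The paths are smooth, with $|F_0-f_0|\lesssim\varrho^2$ and $\E\|\nabla F_0\|\lesssim\varrho+qs_m/s_0\lesssim\varrho$. So the rescaled problem lies in $\cP_d'$ for large $C_0$.

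Lemmas~\ref{lem:stationary} and~\ref{lem:skip} are unaffected. Let the record now contain the at most $d$ variables $\zeta_{v,l}$ involved in each call, and let $\P^v$ make the variables of $v$ symmetric. Then~\eqref{eq:need} follows as before. By the chain rule for divergence, each newly revealed variable adds at most $q\eta^2$ to the divergence of its own leaf, and nothing to the others. Hence $\sum_v\KL_v\le dQq\eta^2$, and $Q\gtrsim M^{-13}\epsilon^{-5}$.
\end{proof}

\section{Dimension dependence}\label{sec:dimension}

The leading term of~\eqref{eq:finite} has three factors of $d$. The first is the variance of a gradient estimate along a random direction. The second is the union bound in Theorem~\ref{thm:uniform}. The third arises because probes for a ball of radius $r$ have length about $r\sqrt d$, which replaces $\nu^2$ by $d\nu^2$. Probes of this length are what make the translation bound~\eqref{eq:shift} available.

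The third factor multiplies the decrease in $f$ that is still to come, and along a run this tends to zero. That is why Theorem~\ref{thm:as} has the same $d^2$ as~\cite{partII}: the term with $d^3$ is absorbed in the random threshold on $\epsilon$. For a comparison at a prescribed accuracy, Theorem~\ref{thm:finite} is the relevant statement. We do not claim that either power of $d$ is optimal.

\section{Concluding remarks}\label{sec:conclusion}

For a smooth objective, jumps in the sample paths do not raise the exponent of the sample complexity above $4$, provided that they satisfy Assumption~\ref{as:increments} and that replications can be recalled. If the Chentsov condition is dropped, or if each replication may be called only a bounded number of times, no exponent below $5$ holds in all dimensions. The variance of a paired difference, on which the existing sampling rules are based, therefore does not by itself determine what common random numbers can achieve.

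The numerical constants in~\eqref{eq:parameters} are large and have not been optimized, and the method stores the seeds of its pool. Three questions remain. The first is whether the finite-time bound holds with $d^2$ in place of $d^3$. The second is whether the pool size can be set by a stopping rule, as in ASTRO-DF. The third is whether Assumption~\ref{as:increments} can be imposed on $F-f$ alone, which would admit objectives with unbounded gradients.

\end{document}
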